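\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\clD}{\overline{D}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Creation of holes in finite time by filtered gradient flows on the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the filtered Wasserstein gradient flow that Okazaki and Yamada proposed for topology optimization can change the topology of a design. It cannot while the coefficient of the filter is mollified. On smooth convex planar domains, we prove that the flow converges as this mollification is removed, and that the limit flow does create holes: smooth positive densities reach zero in the interior in finite time. This requires no symmetry and is stable under $C^1$ perturbations. For heat conduction with any nonzero volume source and no boundary load, it happens for a uniformly dense set of smooth positive initial densities, whatever the values of the two remaining filter parameters.
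\end{abstract}

\begin{flushleft}
{\bf MSC2020 Subject Classifications: 35Q93, 35K70, 35B44}
\end{flushleft}

\section{Introduction}
In topology optimization the number of holes of the design is one of the unknowns. Density methods describe the design by a function $\rho\ge0$, regularize the problem by filters \cite{Bourdin,LS}, and improve $\rho$ step by step. Such a method should be able to open a hole where the initial design had none.

Recently, Okazaki and Yamada \cite{OY} proposed a method that moves the material along the Wasserstein space. Let $p_t$ be the Neumann heat semigroup of the design domain $D$. Let $J_\delta(\mu)$ be the compliance of the smoothed mass distribution $p_\delta\mu$, and let $S[\mu]$ be its first variation. Their filtered gradient flow is
\begin{align}\label{flow}
\partial_t\mu=\dv(\mu\nabla P^\ep),\qquad
P^\ep-\eta\dv\bigl((p_\ep\mu)\nabla P^\ep\bigr)=S[\mu],\qquad
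\partial_\bn P^\ep=0 .
\end{align}
The special feature of this filter is that its coefficient is the design itself, mollified for a time $\ep$. Theorem 4.5 of \cite{OY} shows that, for fixed $\ep$, the solution tends to the unfiltered gradient flow as $\eta\to0$.

Our aim is to decide whether this method can create a hole in finite time. For $\ep>0$ it cannot, and neither can the unfiltered flow, since both transport mass by diffeomorphisms (Lemma \ref{diffeo}). However, the computations in \cite{OY} take $\ep=10^{-7}$ and $\eta\ge10^{-4}$. This suggests fixing $\eta$ and letting $\ep\to0$, a regime that the estimates of \cite{OY} do not cover.

The main results concern this regime in the plane, for arbitrary $\delta,\eta>0$. In Theorem \ref{conv} we show that \eqref{flow} converges to
\begin{align}\label{pseudo}
\partial_t\rho=\dv\bigl(\rho\nabla(S[\rho]+\eta\,\partial_t\rho)\bigr)
\end{align}
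as long as the solution of \eqref{pseudo} is positive. In Theorem \ref{local} we show, for both heat conduction and elasticity, that positivity is lost in finite time for $C^1$-open sets of smooth initial densities. We also locate the hole in space and time. In Theorems \ref{dense} and \ref{heat} we show that, for heat conduction with a volume source, these open sets come arbitrarily close in the uniform norm to \emph{every} smooth positive density, including the constant one. Thus the sensitivity filter, which was introduced for numerical stability, gives the flow an ability to change topology that the Wasserstein gradient flow itself lacks.

Equations of the form \eqref{pseudo} have been studied in other contexts. Formally, \eqref{pseudo} is the gradient flow of $J_\delta$ for the mixed $L^2$-Wasserstein metric of Benamou and Brenier \cite{BB}. The version with constant mobility appears in \cite{NP}, and global weak solutions for degenerate mobilities are constructed in \cite{Mikelic}. The closest works concern the magma equation $\partial_t\phi+\partial_{x_d}\phi^n=\dv(\phi^n\nabla\partial_t\phi)$. In one dimension, global positivity is proved in \cite{SSW} for certain exponents, such as $n=4$. In higher dimensions, \cite{ASWY} proves local well-posedness and a continuation criterion, without deciding whether breakdown occurs. For a fourth order equation with the same mobility as \eqref{pseudo}, it is shown in \cite{CENV} that solutions pinch off in finite or infinite time. None of these works proves vanishing in finite time. We obtain it without symmetry, together with its stability and the density of the data that lead to it.

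The article is organized as follows. Section \ref{prelim} recalls the setting. Section \ref{formulation} constructs the limit flow and proves the convergence. Section \ref{criterion}, the core of the article, gives a local criterion for the loss of positivity. Section \ref{holes} applies it to mass optimization.

\section{Preliminary}\label{prelim}
Let $D\subset\mathbb{R}^2$ be a bounded convex domain with $C^\infty$ boundary, and fix $\delta,\eta>0$. We write $\cP(\clD)$ for the set of probability measures, $\cW_1$ for the $L^1$-Wasserstein distance, and $\|\cdot\|_q$ for the norm of $L^q(D)$. The open disc is denoted by $B_r(x)$, and $B_r=B_r(0)$. The Neumann heat semigroup $p_t=e^{t\Delta}$ of a convex domain satisfies (see \cite{Wang})
\begin{align}\label{heatest}
|\nabla p_th|\le p_t|\nabla h|,\qquad \|p_th\|_\infty\le Ct^{-1/2}\|h\|_2\quad(0<t\le1).
\end{align}

Let $\Gamma_0,\Gamma_1\subset\partial D$ be disjoint, with $\Gamma_0$ of positive length. Let $f\in L^2(D)$ and $g\in L^2(\Gamma_1)$, and let $\kappa\in C^2((0,\infty))$ be positive. For heat conduction we set $\mathfrak a(u,\phi)=\nabla u\cdot\nabla\phi$. For elasticity, $u,f,g$ are vector valued and $\mathfrak a$ is the Lam\'e form of \cite[Subsection 3.2]{OY}. For $\mu\in\cP(\clD)$, the state $u_\mu\in H^1(D)$ vanishes on $\Gamma_0$ and satisfies
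\begin{align}\label{state}
\int_D\kappa(p_\delta\mu)\,\mathfrak a(u_\mu,\phi)=\int_Df\phi+\int_{\Gamma_1}g\phi
\end{align}
for all $\phi\in H^1(D)$ vanishing on $\Gamma_0$. The objective function and its first variation are
\[
J_\delta(\mu)=\frac12\int_D\kappa(p_\delta\mu)\,\mathfrak a(u_\mu,u_\mu),\qquad
S[\mu]=-\frac12\,p_\delta\bigl(\kappa'(p_\delta\mu)\,\mathfrak a(u_\mu,u_\mu)\bigr).
\]
The sensitivity is written in \cite{OY} without the factor $-\frac12$. Our theorems hold for either normalization.

The proof of \cite[Theorem 4.5]{OY} shows that $J_\delta$ is bounded, and that $\kappa'(p_\delta\mu)\,\mathfrak a(u_\mu,u_\mu)$ is a bounded and $\cW_1$-Lipschitz function of $\mu$ with values in $L^1(D)$. The heat kernel is smooth, so for every $j$ there is $A_j$ such that
\begin{align}\label{S}
\|S[\mu]\|_{C^j}\le A_j,\qquad \|S[\mu]-S[\mu']\|_{C^j}\le A_j\cW_1(\mu,\mu'),\qquad \partial_\bn S[\mu]=0 .
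\end{align}
Moreover $S[\mu]$ is real analytic in $D$, because it is a time slice of a solution of the heat equation.

Next we recall two elliptic estimates \cite[Theorems 8.24 and 8.32]{GT}. Suppose that $-\dv(a\nabla z)=F+\dv G$ in $B_r$, with $\Lambda^{-1}\le a\le\Lambda$. There are $\alpha\in(0,1)$ and $C$, depending only on $\Lambda$, such that
\begin{align}\label{DGN}
\sup_{B_{r/2}}|z|+r^\alpha[z]_{C^{0,\alpha}(B_{r/2})}\le C\bigl(r^{-1}\|z\|_{L^2(B_r)}+r^2\sup|F|+r\sup|G|\bigr).
\end{align}
If in addition $G=0$ and $r^\alpha[a]_{C^{0,\alpha}(B_r)}\le\Lambda'$, then
\begin{align}\label{Schauder}
\sup_{B_{r/2}}|\nabla z|\le C(\Lambda,\Lambda')\bigl(r^{-1}\|\nabla z\|_{L^2(B_r)}+r\sup|F|\bigr).
\end{align}
These estimates and the higher order Schauder estimates hold up to $\partial D$ under the conormal boundary condition \cite{Lieberman}.

\section{Formulation of the limit flow}\label{formulation}
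We work in the set
\[
\cX:=\Bigl\{\rho\in C^\infty(\clD)\ \Big|\ \rho>0\text{ on }\clD,\ \int_D\rho=1,\ \partial_\bn\rho=0\Bigr\}.
\]
Open subsets of $\cX$ are always understood with respect to the $C^1$ norm.

\begin{lem}\label{diffeo}
Let $\ep>0$ and $\mu_0\in\cP(\clD)$. Then \eqref{flow} has a unique global solution, and $\mu_t=(X_t)_\sharp\mu_0$ for smooth diffeomorphisms $X_t$ of $\clD$. The same holds for the unfiltered flow $\partial_t\mu=\dv(\mu\nabla S[\mu])$. In particular, a smooth positive density stays smooth and positive.
\end{lem}
\begin{proof}
The coefficient $p_\ep\mu$ has a positive lower bound, and it is bounded and $\cW_1$-Lipschitz in each $C^j$. By \eqref{S} and the Schauder estimates, $P^\ep[\mu]$ is also bounded and $\cW_1$-Lipschitz in each $C^j$. Its gradient is tangent to $\partial D$. Hence the solutions are exactly the push-forwards by the flow of $\dot X_t=-\nabla P^\ep[(X_t)_\sharp\mu_0](X_t)$, and Picard iteration solves this equation uniquely for all times. The same argument applies with $S$ in place of $P^\ep$.
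\end{proof}

For a positive density $\rho$, let $P=P[\rho]$ solve the filter equation with $\ep=0$:
\begin{align}\label{filter}
P-\eta\dv(\rho\nabla P)=S[\rho]\ \text{ in }D,\qquad\partial_\bn P=0\ \text{ on }\partial D.
\end{align}
The \emph{limit flow} is
\begin{align}\label{limit}
\partial_t\rho=\dv(\rho\nabla P[\rho])=\eta^{-1}\bigl(P[\rho]-S[\rho]\bigr),
\end{align}
which is \eqref{pseudo} with the no-flux boundary condition. Following \cite{ASWY}, we treat it as an ordinary differential equation in a Banach space.

\begin{prop}\label{wellposed}
For each $\rho_0\in\cX$, equation \eqref{limit} has a unique maximal solution in $\cX$, forward and backward in time. It depends continuously on $\rho_0$ in $C^1$, and it extends beyond any bounded interval on which it has a positive lower bound. Moreover,
\begin{align}\label{basic}
|\partial_t\rho|\le \frac{2A_0}{\eta},\qquad
\frac{d}{dt}J_\delta(\rho)=-\int_D\bigl(\rho|\nabla P|^2+\eta|\partial_t\rho|^2\bigr).
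\end{align}
\end{prop}
\begin{proof}
Let $j\ge1$. A coefficient in $C^j\subset C^{j-1,1/2}$ gives $P\in C^{j,1/2}$, with locally Lipschitz dependence. Hence the last expression in \eqref{limit} is a locally Lipschitz vector field on the positive probability densities of class $C^j$. It has zero mean and zero normal derivative. This gives local existence, uniqueness and continuous dependence in each $C^j$.

The maximum principle gives $|P|\le A_0$, and thus the first part of \eqref{basic}. Suppose that $\rho\ge m>0$ on a bounded interval. By \eqref{DGN}, $P$ is bounded in $C^{0,\alpha}$, and by \eqref{limit} so is $\rho$. Then $P$ and $\rho$ are bounded in $C^{1,\alpha}$, and so on. This proves the continuation statement and shows that the maximal interval does not depend on $j$. Finally, $\frac{d}{dt}J_\delta=\int S\,\partial_t\rho=\int(P-\eta\partial_t\rho)\partial_t\rho$, and we integrate by parts.
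\end{proof}

We denote the forward existence time by $T_*=T_*(\rho_0)$. If $T_*<\infty$, then \eqref{basic} shows that $\rho(t)$ converges uniformly to a continuous density $\rho(T_*)$. This density must have a zero.

\begin{dfn}
We say that $\rho_0\in\cX$ \emph{creates a hole} if $T_*<\infty$ and $\rho(T_*)>0$ on $\partial D$. We denote by $\cH$ the interior in $\cX$ of the set of such densities.
\end{dfn}

If $\rho_0$ creates a hole, then the curve $\partial D$ lies in $\{\rho(T_*)>0\}$ and is not contractible there. So the topology of the region occupied by the material has changed.

\begin{thm}\label{conv}
Let $\rho_0\in\cX$ and $0<T<T_*(\rho_0)$. Let $\rho^\ep$ and $\rho$ solve \eqref{flow} and \eqref{limit} with initial value $\rho_0$. Then, as $\ep\to0$,
\[
\sup_{t\in[0,T]}\|\rho^\ep-\rho\|_2=o(\sqrt\ep),\qquad \sup_{t\in[0,T]}\|p_\ep\rho^\ep-\rho\|_{C^1}\to0 .
\]
\end{thm}
\begin{proof}
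Let $\ep\le1$, $A=I-p_\ep$ and $N(h)^2=\ep^{-1}\int_DhAh$. Expansion in Neumann eigenfunctions gives
\begin{align}\label{N1}
\|Ah\|_2\le\sqrt\ep N(h)\le\|h\|_2,\qquad\|\nabla p_{\ep/2}h\|_2\le N(h)\le\|\nabla h\|_2 .
\end{align}
If $\int h=0$, the spectral gap and \eqref{heatest} also give
\begin{align}\label{N2}
\|h\|_2+\|p_\ep h\|_{H^1}\le CN(h),\qquad\|p_\ep h\|_{C^1}\le C\ep^{-1/2}N(h).
\end{align}
Since $\partial_\bn\rho=0$, we have $A\rho=-\int_0^\ep p_s\Delta\rho\,ds$. The operators $\ep^{-1/2}A\colon H^1\to L^2$ are uniformly bounded and tend strongly to zero, and $\{\Delta\rho(t)\}_{t\in[0,T]}$ is compact in $H^1$. Therefore, uniformly on $[0,T]$,
\begin{align}\label{Arho}
\|A\rho\|_{C^1}\le C\ep,\qquad\|A\rho\|_{H^2}\le C\|A\Delta\rho\|_2=o(\sqrt\ep).
\end{align}

Set $e=\rho^\ep-\rho$ and $a=p_\ep\rho^\ep$. Consider the largest initial subinterval of $[0,T]$ on which $N(e)\le c\sqrt\ep$, where $c>0$ is small and independent of $\ep$. On this interval \eqref{N2} and \eqref{Arho} show that $a$ is bounded below, is bounded in $C^1$, and satisfies $\|a-\rho\|_{H^1}\le C(N(e)+\ep)$. Hence $\nabla P^\ep$ is bounded, and so is
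\[
\Delta P^\ep=a^{-1}\bigl(\eta^{-1}(P^\ep-S[\rho^\ep])-\nabla a\cdot\nabla P^\ep\bigr).
\]
Let $z=P^\ep-P[\rho]$. The energy estimate for $z$, followed by this formula and its analogue for $P[\rho]$, gives
\[
\|z\|_{H^1}+\|\Delta z\|_2\le C(N(e)+\ep).
\]
Writing $\rho^\ep=a+Ae+A\rho$ in \eqref{flow}, we obtain $\partial_te=\dv(Ae\,\nabla P^\ep)+Y$, where
\[
Y=\eta^{-1}\bigl(z-S[\rho^\ep]+S[\rho]\bigr)+\dv(A\rho\,\nabla P[\rho])+\dv(A\rho\,\nabla z).
\]
We apply $N(h)\le\|\nabla h\|_2$ to the first two terms and $N(h)\le\ep^{-1/2}\|h\|_2$ to the third. With \eqref{S} and \eqref{Arho} this gives $N(Y)\le CN(e)+o(\sqrt\ep)$. Since $\partial_\bn P^\ep=0$, integration by parts and \eqref{N1} yield
\[
\frac12\frac{d}{dt}N(e)^2\le\frac1{2\ep}\int_D(Ae)^2\Delta P^\ep+N(e)N(Y)\le CN(e)^2+o(\ep).
\]
Gronwall's inequality gives $N(e)=o(\sqrt\ep)$. For small $\ep$ the subinterval is therefore all of $[0,T]$, and the theorem follows from \eqref{N2} and \eqref{Arho}.
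\end{proof}

\section{A local criterion for the loss of positivity}\label{criterion}
We consider a density with a thin floor surrounded by a conical wall, placed where the flow removes material. The wall recedes and leaves a thin film behind it. We show that the film cannot slow the wall down, however thin it becomes, and that this is incompatible with positivity. We use rescaled variables, which will be related to \eqref{limit} in Section \ref{holes}.

Let $k\in(0,1)$, $\theta=k/100$ and $\hat y=y/|y|$. Fix a smooth positive function $\rho_k$ on $\mathbb{R}^2$ such that
\[
|\nabla\rho_k|\le1,\qquad\rho_k\le\theta\ \text{ on }B_{1+\theta},\qquad\rho_k(y)=|y|-1\ \text{ for }|y|\ge1+\theta .
\]

\begin{dfn}\label{crater}
A \emph{$k$-crater} is a triple $\rho,Q,\sigma\in C([0,1];C^2(\overline{B_4}))$ with $\rho>0$ which solves
\begin{align}\label{system}
\partial_t\rho=-w,\qquad\dv(\rho\nabla Q)=-\nu w,\qquad w:=\beta\sigma-Q
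\end{align}
for some constants $\beta,\nu\in(0,\theta]$, and which has the following properties.
\begin{enumerate}
\item[(a)] $\|\rho(\cdot,0)-\rho_k\|_{C^1(\overline{B_4})}\le\theta$.
\item[(b)] $\sigma(0,t)=0$, $|\nabla\sigma-e_1|\le\theta$ and $|\sigma(y,t)-\sigma(y,s)|\le\theta|t-s|$.
\item[(c)] $|w(y,t)-1|\le\theta$ if $t=0$ or if $3\le|y|\le4$.
\end{enumerate}
\end{dfn}

Our goal is to show that no $k$-crater exists for small $k$. Until Theorem \ref{nocrater} we suppose that one is given. We use an absolute constant $b\in(0,\frac1{100}]$, fixed in Lemma \ref{Wirtinger}, and we take $k$ small in terms of $b$. In this section $C$ denotes absolute constants. In particular they depend neither on $k$ nor on $\min\rho$.

We separate the wall from the film by the threshold
\[
H:=k\,(q_+)^2,\qquad q(y,t):=\tfrac32+\theta t-\sigma(y,t).
\]
By (b), $q$ and $H$ are nondecreasing in time, $|q|\le6$, and
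\begin{align}\label{H}
H\le36k,\qquad|\nabla H|\le13k\le b,\qquad H(y',t)\le2H(y,t)+3k|y-y'|^2 .
\end{align}
The film and the wall are
\[
F_t:=\{y\in\overline{B_3}\mid\rho(y,s)\le H(y,s)\text{ for some }s\in[0,t]\},\qquad\Omega_t:=\overline{B_3}\setminus F_t .
\]
The sets $F_t$ are compact and increasing, and $F_0\supset\overline{B_{1+\theta}}$ by (a). Since $\rho>0$,
\begin{align}\label{qpos}
q(\cdot,t)>0\quad\text{on }F_t .
\end{align}
We set $\Phi(\cdot,t)=\rho-H$ on $\Omega_t$ and $\Phi(\cdot,t)=0$ on $F_t$. We call a time $t\in[0,1]$ \emph{good} if
\begin{align}\label{good}
|w(y,s)-1|\le b,\qquad|\nabla\rho(y,s)-\hat y|\le b\qquad\text{for all }s\in[0,t],\ y\in\Omega_s .
\end{align}
The time $0$ is good by (a) and (c).

\begin{lem}\label{geometry}
Let $t$ be good.
\begin{enumerate}
\item $F_t\subset B_{2.2}$, and $\Phi(\cdot,t)$ is $(1+2b)$-Lipschitz. For $y\in\Omega_t$ we have $|\nabla\Phi-\hat y|\le2b$ and $\dist(y,F_t)\le2\Phi(y,t)$. The radial segment from $y$ to $\partial B_3$ lies in $\Omega_t$.
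\item If $s\le t$, $y\in F_s$ and $|y'-y|\le0.8(t-s)$, then $y'\in F_t$.
\item At time $t$, $|w|\le1+2b$ and $|Q|\le2$ on $\overline{B_4}$, and $w\ge-\beta q$ on $F_t$.
\item At time $t$, $\Phi\le\rho\le\Phi+2H$ on $\overline{B_3}$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Until a point enters the film, its density decreases at a rate of at most $1+b$. Thus $\rho(y,0)\le36k+1+b$ for $y\in F_t$, which gives $|y|<2.2$.

A point $z\in\partial F_t$ is a limit of points of $\Omega_t$. Hence $(\rho-H)(z,\cdot)$ is nonnegative and strictly decreasing on $[0,t]$. It has a zero because $z\in F_t$, and this zero must be $t$. So $\Phi(\cdot,t)$ is continuous. The gradient bound follows from \eqref{H} and \eqref{good}, and it implies the Lipschitz bound. It also shows that $\Phi$ increases along rays at a rate of at least $1-2b$ wherever it is positive. This gives the remaining claims.

(2) We have $y'\in B_3$ by (1). If $y'\in\Omega_t$, then
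\[
0<\Phi(y',t)\le\Phi(y',s)-(1-b)(t-s)\le(1+2b)|y'-y|-(1-b)(t-s)\le0,
\]
which is impossible.

(3) Consider a maximum point of $Q(\cdot,t)$ over $F_t$. At this point $w\ge0$. This follows from \eqref{system} if the point is interior, and from \eqref{good} otherwise. By \eqref{qpos} we get $\max_{F_t}Q\le\beta(\frac32+\theta t)$, that is, $w\ge-\beta q$ on $F_t$.

In the same way, $w\le1+b$ at a minimum point of $Q$ over $F_t$. Since $|\beta\sigma|\le5\theta$, it follows that $w\le1+b+10\theta\le1+2b$ on $F_t$. Outside $F_t$ we use \eqref{good} and (c).

(4) Only $y\in F_t$ needs attention. Choose $s\le t$ with $\rho(y,s)\le H(y,s)$. By (2) and \eqref{qpos}, $q(y+0.8(t-s)e_1,t)>0$. By (b) this implies $t-s\le2q(y,t)$. Applying (3) at the times between $s$ and $t$, we obtain
\[
\rho(y,t)\le H(y,s)+\beta q(y,t)(t-s)\le(k+2\theta)\,q(y,t)^2\le2H(y,t).\qedhere
\]
\end{proof}

\begin{lem}\label{Wirtinger}
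The constant $b$ can be fixed so that the following holds. Let $t$ be good, $z\in\partial F_t$, $0<r\le b$ and $v\in C^1(\partial B_r(z))$. Let $\bar v$ be the mean of $v$ with weight $\Phi(\cdot,t)$, and let $\partial_\tau$ be the derivative with respect to arc length. Then
\[
\int_{\partial B_r(z)}\Phi\,(v-\bar v)^2\le r^2\int_{\partial B_r(z)}\Phi\,|\partial_\tau v|^2 .
\]
\end{lem}
\begin{proof}
Since $|z|\ge1$, we have $|\nabla\Phi-\hat z|\le6b$ on $\Omega_t\cap B_{2b}(z)$. Let $\xi_\varphi$ be the unit vector at angle $\varphi\in[-\pi,\pi]$ from $\hat z$, and set $a(\varphi)=r^{-1}\Phi(z+r\xi_\varphi,t)$.

If $\cos\varphi<-6b$, then $\Phi$ is nonincreasing in the direction $\xi_\varphi$, so $a(\varphi)=0$. If $\cos\varphi>6b$, we integrate in this direction from points of $\Omega_t$ tending to $z$, and we get $a(\varphi)\ge\cos\varphi-6b>0$. Moreover $|a'+\sin\varphi|\le6b$ wherever $a>0$, so $a$ is monotone on each of the two remaining arcs. Hence $\{a>0\}$ is an interval whose endpoints are within $7b$ of $\pm\pi/2$.

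Let $\psi$ be the increasing affine map of this interval onto $(-\pi/2,\pi/2)$. The functions $a$ and $\cos\psi$ vanish at both endpoints, and their derivatives differ by $O(b)$. Therefore $a=(1+O(b))\cos\psi$ on the interval. The first nonzero eigenvalue of Legendre's equation is $2$, which means that
\[
\min_{c\in\mathbb{R}}\int_{-\pi/2}^{\pi/2}(v-c)^2\cos\psi\,d\psi\le\frac12\int_{-\pi/2}^{\pi/2}|v'|^2\cos\psi\,d\psi .
\]
So the asserted inequality holds with the factor $\frac12(1+O(b))r^2$, which is at most $r^2$ for small $b$.
\end{proof}

We set
\[
\omega:=\bigl(\log(1/k)\bigr)^{-1/4}.
\]
The next lemma adapts the classical proof of Dirichlet growth in the plane by Wirtinger's inequality (see \cite{PS}). We need no lower bound for the density of the film. The small factor $\omega^2$ reflects the logarithmic behavior of capacity in two dimensions.

\begin{lem}\label{energy}
Let $t$ be good. Then $\int_{B_{7/2}}\rho|\nabla Q|^2\le C\theta$ at time $t$. Moreover, let $z\in\partial F_t$, $h=H(z,t)$ and $E(r)=\int_{B_r(z)}\rho|\nabla Q|^2$. Then
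\begin{align}\label{decay}
\frac{E(r)}{r}\le C\omega^2\Bigl(\bigl(h/r\bigr)^{1/2}+r^{1/2}\Bigr)\qquad\text{for }h\le r\le b .
\end{align}
\end{lem}
\begin{proof}
Let $\zeta\in C_c^\infty(B_4)$ be equal to $1$ on $B_{7/2}$. On the support of $\nabla\zeta$ we have $|Q+1|\le6\theta$ and $\rho\le4$. Testing the equation for $Q$ with $\zeta^2(Q+1)$ gives the first claim.

Note that $h>0$ by \eqref{qpos}. For $r\le b$, let $\bar Q$ be the $\Phi$-weighted mean of $Q$ on $\partial B_r(z)$. Then
\[
E(r)=\int_{\partial B_r(z)}\rho\,(Q-\bar Q)\,\partial_rQ+\nu\int_{B_r(z)}w\,(Q-\bar Q).
\]
In the boundary integral we split $\rho=\Phi+(\rho-\Phi)$. By Lemma \ref{Wirtinger}, the first part is at most
\[
r\Bigl(\int_{\partial B_r(z)}\Phi|\partial_\tau Q|^2\Bigr)^{1/2}\Bigl(\int_{\partial B_r(z)}\Phi|\partial_rQ|^2\Bigr)^{1/2}\le\frac r2E'(r).
\]
For the second part we use $|Q-\bar Q|\le4$, the bounds $0\le\rho-\Phi\le\min\{\rho,2H\}$, and \eqref{H}. We obtain
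\begin{align}\label{ODE}
E\le\tfrac12rE'+C\sqrt{(h+kr^2)\,rE'}+Ckr^2 .
\end{align}
By Young's inequality, $E\le\frac23rE'+C(h+kr^2)$. Hence
\[
(r^{-3/2}E)'\ge-C(hr^{-5/2}+kr^{-1/2}).
\]
Integrating from $r$ to $b$ and using $E(b)\le C\theta$, we find
\begin{align}\label{rough}
E(r)\le C(h+kr^{3/2})\qquad(0<r\le b).
\end{align}

We now improve \eqref{rough} at small scales. For small $k$ we have $h^{2/3}\le b$ and $L:=\log(1/h)\ge\frac12\log(1/k)$. By \eqref{rough},
\[
\int_{h^{5/6}}^{h^{2/3}}rE'(r)\,\frac{dr}r\le Ch .
\]
So some $r_1\in[h^{5/6},h^{2/3}]$ satisfies $r_1E'(r_1)\le Ch/L$. Using \eqref{ODE} at $r_1$, we get
\[
E(h^{5/6})\le E(r_1)\le ChL^{-1/2}\le C\omega^2h .
\]
This proves \eqref{decay} for $h\le r\le h^{5/6}$. For $r\ge h^{5/6}$ we have $h/r\le h^{1/12}(h/r)^{1/2}$. Since $h^{1/12}+k\le C\omega^2$, the estimate \eqref{decay} then follows from \eqref{rough}.
\end{proof}

\begin{lem}\label{gradient}
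Let $t$ be good. Then, at time $t$,
\begin{align}\label{gradw}
|\nabla w|\le C\omega\bigl(H^{1/4}\rho^{-5/4}+\rho^{-3/4}\bigr)\qquad\text{on }\Omega_t .
\end{align}
\end{lem}
\begin{proof}
Let $y\in\Omega_t$ and $r=\rho(y,t)$. Then $H(y,t)<r\le2+\theta$, and $B:=B_{r/8}(y)\subset B_{7/2}$. The disc $B$ may meet the film, so we first need to control $\rho$ on it.

Set $t'=\max\{0,t-4r\}$. We claim that $|\nabla\rho(\cdot,t')|\le2$ on $B$. If $t'=0$, this follows from (a). If $t'>0$, then $r<\frac14$ and $\rho(y,0)\le r+1+b$, so $B\subset B_3$. In this case $\Phi(y,t')\ge4(1-b)r$, and hence $B\subset\Omega_{t'}$ by Lemma \ref{geometry}(1). The claim then follows from \eqref{good}.

For $y'\in B$ and $s\in[t',t]$, \eqref{good} and Lemma \ref{geometry}(3) give
\[
\rho(y',s)\ge r+(1-b)(t-t')-\frac r4-(1+2b)(t-t')\ge\frac r2,
\]
and similarly $\rho(y',s)\le18r$. We apply \eqref{DGN} to $Q(\cdot,s)$ with $a=\rho/r$ and $F=\nu w/r$. On $B'=B_{r/16}(y)$ it gives $r^\alpha[w(\cdot,s)]_{C^{0,\alpha}(B')}\le C$. Integrating $\partial_t\rho=-w$ over $[t',t]$, we obtain $r^\alpha[\rho(\cdot,t)/r]_{C^{0,\alpha}(B')}\le C$. Now \eqref{Schauder} applies on $B'$ and yields
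\begin{align}\label{pointwise}
|\nabla w(y,t)|\le Cr^{-3/2}\Bigl(\int_B\rho|\nabla Q|^2\Bigr)^{1/2}+C\theta .
\end{align}

If $3r>b$, the right-hand side is at most $C\theta^{1/2}\le C\omega$ by Lemma \ref{energy}, and we are done. Otherwise let $z$ be a point of $F_t$ nearest to $y$. Then $|y-z|\le2r$ and $B\subset B_{3r}(z)$. By \eqref{H},
\[
h=H(z,t)\le2H(y,t)+12kr^2\le3r .
\]
Inserting \eqref{decay} with radius $3r$ into \eqref{pointwise} gives \eqref{gradw}.
\end{proof}

\begin{thm}\label{nocrater}
There is an absolute constant $k\in(0,\frac1{100})$ for which no $k$-crater exists.
\end{thm}
\begin{proof}
Suppose that a $k$-crater exists. Let $t$ be good, $y\in\Omega_t$ and $r=\rho(y,t)$. We integrate \eqref{gradw} along two paths.

The first path is $s\mapsto(y,s)$ for $0\le s\le t$. Along it $\rho$ decreases at a rate of at least $\frac12$, and $H\le r$. The second path is the radial segment from $y$ to $\partial B_3$ at time $t$. Along it $\rho$ increases at a rate of at least $\frac12$, and so $H\le2r+\rho^2$ by \eqref{H}. Taking $\rho$ as the variable of integration, we see that on either path
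\[
\int|\nabla w|\le C\omega\int_r^3\bigl(r^{1/4}x^{-5/4}+x^{-3/4}\bigr)\,dx\le C\omega .
\]
We have $\partial_t\nabla\rho=-\nabla w$ and $\nabla\rho_k(y)=\hat y$. So the first path and (a), and the second path and (c), give
\[
|\nabla\rho(y,t)-\hat y|\le\theta+C\omega,\qquad|w(y,t)-1|\le\theta+C\omega .
\]
We fix $k$ so small that $\theta+C\omega\le b/2$.

The sets $\Omega_s$ decrease, and $w$ and $\nabla\rho$ are uniformly continuous. Hence the good times form a closed interval, and the improved bounds show that this interval is open in $[0,1]$. Thus the time $1$ is good. Since $e_1\in F_0$, Lemma \ref{geometry}(2) gives $1.8e_1\in F_1$. But (b) gives
\[
q(1.8e_1,1)\le\tfrac32+\theta-1.8(1-\theta)<0,
\]
which contradicts \eqref{qpos}.
\end{proof}

\section{Creation of holes}\label{holes}
From now on $k$ and $\theta$ are the constants of Theorem \ref{nocrater}.

\subsection{Holes at a prescribed place and time}
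We first show that a narrow dent in the density has almost no effect on $\partial_t\rho$. In particular, the limit flow neither transports nor amplifies such a dent while the density is bounded below.

\begin{lem}\label{stability}
Let $\bar\rho$ be a solution of \eqref{limit} in $\cX$ on $[0,t_1]$. Let $x_0\in D$, $t_0\in[0,t_1]$, $a\ge0$ and $m,M>0$. There is $C$ such that the following holds for all small $R>0$. Let $\rho$ be a solution in $\cX$ on an interval $I\subset[0,t_1]$ containing $t_0$, and suppose that
\[
\rho(t_0)\le M,\qquad\|\rho(t_0)-\bar\rho(t_0)\|_2\le MR,\qquad\rho\ge m\ \text{ on }(\clD\setminus B_{aR}(x_0))\times I .
\]
Then for $t\in I$ we have $\|\rho-\bar\rho\|_2\le CR$ and
\begin{align}\label{frozen}
|\partial_t\rho-\partial_t\bar\rho|\le CR^{1/2}\qquad\text{on }\clD\setminus B_{(a+1/2)R}(x_0).
\end{align}
If $a=0$, then \eqref{frozen} holds on all of $\clD$.
\end{lem}
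\begin{proof}
By \eqref{basic}, $\rho$ is bounded above. Set $\bar P=P[\bar\rho]$ and $z=P[\rho]-\bar P$. Then
\begin{align}\label{zeq}
z-\eta\dv(\rho\nabla z)=S[\rho]-S[\bar\rho]+\eta\dv\bigl((\rho-\bar\rho)\nabla\bar P\bigr).
\end{align}
Testing with $z$ gives
\[
Z^2:=\int_D\bigl(z^2+\eta\rho|\nabla z|^2\bigr)=\int_D(S[\rho]-S[\bar\rho])z+\eta\int_D(\bar\rho-\rho)\nabla\bar P\cdot\nabla z .
\]
Let $K=B_{aR}(x_0)$, which is empty if $a=0$. There is $\tilde z\in H^1(D)$, equal to $z$ outside $K$, such that
\[
\|\tilde z\|_{H^1(D)}\le C\|z\|_{H^1(D\setminus\overline K)}\le CZ .
\]
The constant is independent of $R$, as one sees by rescaling an extension operator from an annulus to a disc that preserves constants.

The first integral in the formula for $Z^2$, and the part of the second one over $D\setminus K$, are at most $C\|\rho-\bar\rho\|_2Z$. On $K$ we have $|\int_K\rho\nabla\bar P\cdot\nabla z|\le CRZ$. The field $V=\bar\rho\nabla\bar P$ and its divergence are bounded, so
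\[
\Bigl|\int_KV\cdot\nabla z\Bigr|=\Bigl|\int_KV\cdot\nabla\tilde z-\int_K(z-\tilde z)\dv V\Bigr|\le CRZ .
\]
Thus $Z\le C(\|\rho-\bar\rho\|_2+R)$. By \eqref{limit} and Gronwall's inequality, $\|\rho-\bar\rho\|_2+Z\le CR$ on $I$.

Sobolev's inequality for $\tilde z$ now gives $\|z\|_{L^4(D\setminus K)}\le CR$. We apply \eqref{DGN} to \eqref{zeq} on discs of radius $R/2$ that do not meet $K$, using the boundary version near $\partial D$. The data $F$ and $G$ are bounded, since $|z|\le2A_0$. At the center of each such disc we obtain
\[
|z|\le C\bigl(R^{-1/2}\|z\|_{L^4(D\setminus K)}+R\bigr)\le CR^{1/2}.
\]
Together with \eqref{S} and \eqref{limit}, this proves \eqref{frozen}.
\end{proof}

\begin{thm}\label{local}
Let $\bar\rho$ be the solution of \eqref{limit} with initial value $\bar\rho_0\in\cX$. Suppose that $x_0\in D$ and $t_0\in[0,T_*(\bar\rho_0))$ satisfy
\begin{align}\label{record}
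\partial_t\bar\rho(x_0,t_0)<0,\qquad\bar\rho(x_0,t)>\bar\rho(x_0,t_0)\quad\text{for }0\le t<t_0 .
\end{align}
Then for every $\tau>0$ there is a nonempty open set $\mathcal U\subset\cH$ such that each $\rho_0\in\mathcal U$ has the following properties.
\begin{enumerate}
\item $\|\rho_0-\bar\rho_0\|_2<\tau$ and $\|\rho_0-\bar\rho_0\|_\infty<\bar\rho(x_0,t_0)+\tau$.
\item $t_0<T_*(\rho_0)<t_0+\tau$, and all zeros of $\rho(T_*)$ lie in $B_\tau(x_0)$.
\end{enumerate}
\end{thm}
\begin{proof}
Condition \eqref{record} is open with respect to $x_0$. The analytic function $S[\bar\rho(t_0)]$ is not constant, since otherwise $\partial_t\bar\rho(\cdot,t_0)=0$. After moving $x_0$ slightly, decreasing $\tau$ and rotating the coordinates, we may therefore assume that
\[
\nabla S[\bar\rho(t_0)](x_0)=G_0e_1,\qquad G_0>0 .
\]
Set $W=-\partial_t\bar\rho(x_0,t_0)$ and $m_0=\min\bar\rho(\cdot,t_0)$. We choose first a small $\gamma>0$ and then a small $R>0$. With $t_1=t_0+\gamma/W$, we require in particular that
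\begin{align}\label{gamma}
t_1<\min\{T_*(\bar\rho_0),t_0+\tau\},\qquad4\gamma\le m_0,\qquad\frac{2A_0}\eta(t_1-t_0)\le\frac{m_0}4 .
\end{align}

Write $x=x_0+Ry$. Let $\chi\in C_c^\infty(B_5)$ take values in $[0,1]$ and be equal to $1$ on $B_4$. Define
\[
\rho^R(x)=c_R\bigl[(1-\chi(y))\,\bar\rho(x,t_0)+\chi(y)\,\gamma\rho_k(y)\bigr],
\]
where $c_R=1+O(R^2)$ is chosen so that $\rho^R\in\cX$. For $|y|\le5$, the bracket lies between $\gamma\rho_k(y)$ and $\bar\rho(x,t_0)$. Let $\rho$ be any maximal solution in $\cX$ such that
\begin{align}\label{nbhd}
\|\rho(t_0)-\rho^R\|_{C^1}<R .
\end{align}
Then $\|\rho(t_0)-\bar\rho(t_0)\|_2=O(R)$.

We first follow $\rho$ backward in time. Let
\[
2m=\min\Bigl\{\gamma\min\rho_k,\ \min_{\clD\times[0,t_0]}\bar\rho\Bigr\}.
\]
As long as $t\ge0$ and $\rho\ge m$ on $[t,t_0]$, Lemma \ref{stability} with $a=0$ gives
\begin{align}\label{back}
\rho(x,t)=\rho(x,t_0)+\bar\rho(x,t)-\bar\rho(x,t_0)+O(R^{1/2}).
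\end{align}
For $|y|\ge5$, the right-hand side is $\bar\rho(x,t)+O(R^{1/2})$. For $|y|\le5$, it is at least $\gamma\rho_k(y)-O(R^{1/2})$ by \eqref{record}. Hence $\rho\ge\frac32m$ for small $R$. By Proposition \ref{wellposed}, the solution exists on $[0,t_0]$. Lemma \ref{stability} and \eqref{back} show that $\rho(0)$ satisfies (1).

Let $\mathcal U$ be the set of initial values whose solutions exist at time $t_0$ and satisfy \eqref{nbhd}. We have just shown that $\mathcal U$ is nonempty, and it is open by continuous dependence.

We now follow $\rho$ forward. By \eqref{basic} and \eqref{gamma},
\begin{align}\label{outside}
\rho\ge m_0/2\quad\text{outside }B_{5R}(x_0)\quad\text{for }t_0\le t\le\min\{t_1,T_*\}.
\end{align}
So it remains only to show that $T_*\le t_1$. Suppose that $T_*>t_1$. For $t=t_0+\gamma s/W$ with $s\in[0,1]$ and for $|y|\le6$, set
\[
\tilde\rho(y,s)=\frac{\rho(x,t)}\gamma,\qquad
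Q(y,s)=\frac{P(x,t)-S(x_0,t)}{\eta W},\qquad
\sigma(y,s)=\frac{S(x,t)-S(x_0,t)}{RG_0},
\]
where $P=P[\rho(t)]$ and $S=S[\rho(t)]$. By \eqref{filter} and \eqref{limit}, these functions solve \eqref{system} with
\[
w=-\frac{\partial_t\rho}W,\qquad\beta=\frac{RG_0}{\eta W},\qquad\nu=\frac{R^2}{\gamma\eta}.
\]

We check that $(\tilde\rho,Q,\sigma)$ is a $k$-crater. For small $R$ we have $\beta,\nu\le\theta$, and (a) follows from \eqref{nbhd}. By \eqref{S} and \eqref{basic},
\[
|\nabla\sigma-e_1|\le C(\gamma+R),\qquad|\sigma(y,s)-\sigma(y,s')|\le C\gamma|s-s'|,
\]
with $C$ independent of $\gamma$ and $R$. This gives (b).

For (c), we take $\gamma$ and $R$ so small that $|\partial_t\bar\rho/W+1|\le\theta/2$ for $|y|\le6$ and $t\in[t_0,t_1]$. Then, for small $R$, we have $|w-1|\le\theta$ wherever \eqref{frozen} holds in this region. At $s=0$ it holds everywhere, by the case $a=0$ used above.

By \eqref{outside}, Lemma \ref{stability} applies on $[t_0,t_1]$ with $a=5$. Hence $|w-1|\le\theta$ for $|y|=6$. At an interior minimum point of $Q$ over $\overline{B_6}$ we have $w\le0$. Since $|\sigma|\le7$, it follows that $w\le1+\theta+14\beta\le1.1$ on $\overline{B_6}$. Initially $\tilde\rho\ge1.4$ for $\frac52\le|y|\le5$, so $\tilde\rho\ge0.3$ there for all $s\in[0,1]$. Lemma \ref{stability} now applies with $a=\frac52$ and gives $|w-1|\le\theta$ for $3\le|y|\le4$.

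Thus $(\tilde\rho,Q,\sigma)$ is a $k$-crater, which contradicts Theorem \ref{nocrater}.
\end{proof}

\subsection{Density of the initial states that create holes}
\begin{thm}\label{dense}
Consider either heat conduction or linear elasticity.
\begin{enumerate}
\item Every $\bar\rho_0\in\cX$ that is not a stationary point of \eqref{limit} lies in the $L^2$ closure of $\cH$.
\item If $S[\mu]$ is nonconstant for every $\mu\in\cP(\clD)$, then $\cH$ is dense in $\cX$ for the uniform norm.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\bar\rho$ be the solution starting from $\bar\rho_0\in\cX$.

(1) The function $\partial_t\bar\rho(\cdot,0)$ is nonzero and has zero mean, so it is negative at some $x_0\in D$. We apply Theorem \ref{local} with $t_0=0$.

(2) We first show that the infimum of $\bar\rho$ over $D\times[0,T_*)$ is zero. This is a dissipation argument in the spirit of \cite{CENV}. Suppose that $\bar\rho\ge m>0$. Then $T_*=\infty$. Since $J_\delta$ is bounded, \eqref{basic} provides times $t_n$ at which $\nabla P\to0$ and $P-S\to0$ in $L^2$. Along a subsequence, $\bar\rho(t_n)\to\mu$ in $\cP(\clD)$. Then $P\to S[\mu]$ in $L^2$ by \eqref{S}. So $S[\mu]$ is constant, contrary to the assumption.

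Now let $0<\tau<\min\bar\rho_0$, and choose $x_0\in D$ such that $\bar\rho(x_0,\cdot)$ takes a value below $\tau/2$. This is a $C^1$ function of one variable, so by Sard's theorem it has a regular value in $(\tau/2,\tau)$. The first time $t_0$ at which it takes this value satisfies \eqref{record}. Theorem \ref{local} gives $\rho_0\in\cH$ with $\|\rho_0-\bar\rho_0\|_\infty<2\tau$.
\end{proof}

For heat conduction with a volume source, the assumption in (2) is automatic.

\begin{thm}\label{heat}
Consider heat conduction with $\kappa'>0$, $g=0$ and $f\in L^2(D)\setminus\{0\}$. Let $\delta,\eta>0$ be arbitrary. For every $\bar\rho_0\in\cX$ and $\tau>0$, there is a nonempty $C^1$-open set of densities $\rho_0\in\cX$ with $\|\rho_0-\bar\rho_0\|_\infty<\tau$, each of which creates a hole in finite time.
\end{thm}
\begin{proof}
Suppose that $S[\mu]$ is constant, and write $u=u_\mu$. Since $p_\delta$ is injective on $L^1(D)$ and fixes constants, $\kappa'(p_\delta\mu)|\nabla u|^2$ is constant. It is not zero, because $f\ne0$. Hence $C^{-1}\le|\nabla u|\le C$ almost everywhere. In particular $u$ is Lipschitz and its level sets have measure zero.

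Changing the signs of $u$ and $f$ if necessary, we may assume that $\max u>0$. For $0<s<\max u$, let $U_s=\{u>s\}$. Then $|U_s|>0$, and $|U_s|\to0$ as $s\uparrow\max u$. Functions that vanish on at least half of $D$ satisfy $\|v\|_2\le C\|\nabla v\|_1$. Testing \eqref{state} with $v=(u-s)_+$, we obtain, for $s$ close to $\max u$,
\[
|U_s|\le C\int_Dfv\le C\|f\|_{L^2(U_s)}\|\nabla v\|_1\le C\|f\|_{L^2(U_s)}\,|U_s| .
\]
This is impossible, since $\|f\|_{L^2(U_s)}\to0$. Therefore Theorem \ref{dense}(2) applies.
\end{proof}

\begin{rem}
Let $\rho_0\in\cH$. Each filtered flow $\rho^\ep$ is positive for all times, but Theorem \ref{conv} gives
\[
\lim_{\ep\to0}\ \min_{\clD\times[0,T_*]}\rho^\ep=0 .
\]
Along particle paths the derivative of $\log\rho^\ep$ is $\Delta P^\ep$, so $\int_0^{T_*}\|\Delta P^\ep\|_\infty\,dt\to\infty$. Thus the velocity field of \eqref{flow} admits no Lipschitz bound that is uniform in $\ep$. In contrast, by \eqref{S}, the unfiltered flow with the same initial value stays above $e^{-Ct}\min\rho_0$.
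\end{rem}

\begin{rem}
The hole appears in the mass distribution $\rho$. The smoothed density $p_\delta\rho$ in the state equation is always positive. We have not determined the size of the zero set, which may be a single point at time $T_*$, or the evolution after $T_*$. Theorem \ref{heat} covers arbitrarily small perturbations of the constant density, but we do not know whether the constant density itself creates a hole.
\end{rem}

\begin{thebibliography}{99}
\bibitem{ASWY} D. M. Ambrose, G. Simpson, J. D. Wright and D. G. Yang, \emph{Existence theory for magma equations in dimension two and higher}, Nonlinearity 31 (2018). arXiv:1706.04569.
\bibitem{BB} J.-D. Benamou and Y. Brenier, \emph{Mixed $L^2$-Wasserstein optimal mapping between prescribed density functions}, J. Optim. Theory Appl. 111 (2001), 255--271.
\bibitem{Bourdin} B. Bourdin, \emph{Filters in topology optimization}, Internat. J. Numer. Methods Engrg. 50 (2001), 2143--2158.
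\bibitem{CENV} P. Constantin, T. Elgindi, H. Nguyen and V. Vicol, \emph{On singularity formation in a Hele-Shaw model}, Comm. Math. Phys. 363 (2018), 139--171.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{LS} B. S. Lazarov and O. Sigmund, \emph{Filters in topology optimization based on Helmholtz-type differential equations}, Internat. J. Numer. Methods Engrg. 86 (2011), 765--781.
\bibitem{Lieberman} G. M. Lieberman, \emph{Oblique Derivative Problems for Elliptic Equations}, World Scientific, 2013.
\bibitem{Mikelic} A. Mikeli\'c, \emph{A global existence result for the equations describing unsaturated flow in porous media with dynamic capillary pressure}, J. Differential Equations 248 (2010), 1561--1577.
\bibitem{NP} A. Novick-Cohen and R. L. Pego, \emph{Stable patterns in a viscous diffusion equation}, Trans. Amer. Math. Soc. 324 (1991), 331--351.
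\bibitem{OY} F. Okazaki and T. Yamada, \emph{Topology optimization concerning the mass distribution via filtered gradient flows on the Wasserstein space}, arXiv:2601.14332 (2026).
\bibitem{PS} L. C. Piccinini and S. Spagnolo, \emph{On the H\"older continuity of solutions of second order elliptic equations in two variables}, Ann. Scuola Norm. Sup. Pisa (3) 26 (1972), 391--402.
\bibitem{SSW} G. Simpson, M. Spiegelman and M. I. Weinstein, \emph{Degenerate dispersive equations arising in the study of magma dynamics}, Nonlinearity 20 (2007), 21--49. arXiv:nlin/0607040.
\bibitem{Wang} F.-Y. Wang, \emph{Analysis for Diffusion Processes on Riemannian Manifolds}, World Scientific, 2014.
\end{thebibliography}

\end{document}
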